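# An exact window threshold for removing mixed noises with similar patches

Claude

*Autonomous unpublished manuscript*

**Abstract** The similarity principle of Li, Liu, Xu and Luo restores a pixel from the patches similar to its own, provided that these patches are known. We ask when this knowledge can be dispensed with. Suppose that every d×d patch of the original image reappears exactly, at least once, in its D×D practical window. For fixed odd d, D ≥ 3 and any non-trivial mixture of Gaussian and random impulse noises, we prove that the minimax mean squared error tends to 0 with the image size if and only if D ≤ d. For D > d, every filter keeps a positive worst-case error, even when each patch occurs at a positive proportion of all positions. We also treat the case where each window contains m similar patches, and show that the critical value of √m is within 3 of D/√(d²+1).

**Keywords** image restoration, mixed noise, similarity principle, minimax lower bound, local periodicity

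## 1 Introduction

Let u = {u(i) : i ∈ I} be an original image, where I = {0,…,N−1}² and u(i) ∈ [0,255]. We observe an image v with independent pixels. With probability 1−p, the value v(i) is u(i) plus a centered Gaussian variable of standard deviation σ. With probability p, it is drawn from a known law on [0,255], for example the uniform law. We always assume that 0 ≤ p < 1 and σ+p > 0, so each of the two pure noises is included.

Li, Liu, Xu and Luo [1] combined the non-local means filter [2] and the trilateral filter [3] into a mixed noise filter (MNF). Its justification is their similarity principle: under Gaussian noise, a weighted mean over the set I_i of centers of patches similar to the patch at i converges to u(i) as |I_i| → ∞. The set I_i is unknown, however. The actual filter compares d×d patches inside a D×D practical window, usually with D > d, and so relies on similar patches being nearby. It is also presumed in [1] that a "degree of similarity" governs the quality of restoration.

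Hu, Li and Liu [4] later obtained rates of convergence, again with I_i known, and studied a degree of similarity experimentally. Risk bounds for non-local means with unknown I_i have been proved for smooth or piecewise smooth images [5–7].

In combinatorics, repetition of patches is known to force periodicity under strong hypotheses. The model result, in dimension one, is that of Fine and Wilf [8]. In the plane, periodicity follows if there are at most d²/144 [9], d²/16 [10] or d²/2 [11] different patches, and at most d² patches give a linear recurrence [12]. The arguments of [9, 10], which pass from short local periods to a global one, are close in spirit to our problem. So is Lemma 5 of Grandjean, Hellouin de Menibus and Vanier [13]. It gathers the failures of non-collinear periods in one ball whose radius is the sum of their lengths; for all the directions of a practical window, this sum is at least of order D³. We know of no earlier result locating the ratio D/d at which local repetition stops being useful.

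In this article, we first show that this ratio is exactly 1. If D ≤ d, one further similar patch in each window allows a mean squared error O(d log N/N). If D > d, we construct images on which no filter is consistent, although averaging over the unknown sets I_i is. We then show that, for large windows, the critical proportion of similar patches is 1/(d²+1). Throughout, similarity means exact equality of the original patches, and it is required at every pixel away from the border.

Section 2 states the assumption and the two thresholds. Section 3 gives the examples and the lower bounds. Section 4 shows that the examples cannot be improved; its main step is that, for D ≤ d, each pixel is determined by the preceding ones. Section 5 concludes.

## 2 The local similarity assumption and the two thresholds

### 2.1 Local similarity assumption

Let d, D ≥ 3 be odd, and write D = 2R+1. Denote by N_i(d) the d×d square centered at i. In [1], two patches are similar when v(N_i(d)) and v(N_j(d)) have the same law. Since p < 1, the mean of v(i) determines u(i). Hence the patches are similar exactly when u(N_i(d)) = u(N_j(d)).

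**Assumption 1** (Local similarity assumption, 1 ≤ m ≤ D²). For each i with N_i(d+D−1) ⊂ I, at least m points j ∈ N_i(D), counting i itself, satisfy u(N_j(d)) = u(N_i(d)).

Let U_N(d,D,m) be the set of images satisfying this assumption. The first non-trivial case is m = 2. The ratio m/D² is a noise-free, worst-pixel version of the degree of similarity of [4].

A filter is any measurable map v ↦ û. It may use the whole image and all the parameters. The minimax error is

$$\mathcal E_N(d,D,m)=\inf_{\hat u}\ \sup_{u\in U_N(d,D,m)}\ \frac1{N^2}\sum_{i\in I}\mathbb E\,|\hat u(i)-u(i)|^2 .$$

With Φ the standard normal distribution function, set

$$\psi(h)=p+2(1-p)\,\Phi\!\left(-\frac h{2\sigma}\right),\qquad \kappa=\max_{0<h\le255}\frac{h^2\psi(h)^4}{4}>0,\tag{1}$$

where ψ(h) = p if σ = 0. The letter C denotes a constant depending only on σ and p.

### 2.2 The two thresholds

**Theorem 1** (Window threshold).

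(a) If D ≤ d, then $\mathcal E_N(d,D,2)\le Cd\,(\log N)/N$ for N ≥ 2. If also σ > 0, then $\mathcal E_N(d,D,2)\ge\sigma^2/(8N)$ for large N.

(b) If D > d, then

$$\liminf_{N\to\infty}\mathcal E_N(d,D,2)\ \ge\ \frac\kappa2\,\min\left\{1,\ \frac{4(D-d)^2}{(D-1)^2}\right\}.\tag{2}$$

(c) If D > d, there is c = c(d,D) > 0 such that half of the bound (2) still holds when the supremum is restricted to images in which every patch has at least cN² similar patches in I.

For the images of part (c), the mean of v over I_i, corrected for the mean of the impulses, has expected squared error O(N⁻²). So the knowledge of I_i in the similarity principle cannot be removed when D > d. By part (a), consistency does not need this knowledge when D ≤ d.

All the sizes used for MNF in [1] have D > d. For the usual choice (d,D) = (3,7), the bound (2) is κ/2. The sizes used in [4], namely d = 9 and D = 7, 11, 15, lie on both sides of the threshold.

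**Theorem 2** (Critical degree of similarity).

(a) If m ≥ (D+3d)²/(d²+1), then $\mathcal E_N(d,D,m)\le C(d+D)(\log N)/N$ for N ≥ 2.

(b) If D > d and m+1 ≤ (D−d−1)²/(d²+1), then

$$\liminf_{N\to\infty}\mathcal E_N(d,D,m)\ge \frac{\kappa}{D^2(d^2+1)} .$$

Consequently, the largest m = m\*(d,D) for which $\mathcal E_N(d,D,m)$ does not tend to 0 satisfies

$$\left|\sqrt{m^*}-\frac{D}{\sqrt{d^2+1}}\right|\le3.\tag{3}$$

Theorem 2(a) rests on counting patches, in the manner of [12]. This method does not give Theorem 1(a). Indeed, take D = d and an image with period (R,R) whose grey levels are otherwise distinct. It satisfies Assumption 1 with m = 2, but the centers in any 2d×2d square give 4dR−R² > d² different patches.

## 3 Images that no filter can restore

### 3.1 A testing lemma

Let P_h be the law of v(i) when u(i) = h, and put

$$\omega_\ell(h)=\int\min\left(dP_0^{\otimes\ell},\,dP_h^{\otimes\ell}\right).$$

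This quantity is non-increasing in ℓ, and

$$\omega_\ell(h)\ge\psi(h)^\ell,\qquad \omega_\ell(h)\ge2\,\Phi\!\left(-\frac{h\sqrt\ell}{2\sigma}\right)\quad(\sigma>0).\tag{4}$$

The first inequality follows by coupling the coordinates one at a time. The second is an equality for p = 0, and adding impulses cannot increase the total variation distance.

The next lemma is the usual hypercube argument of Assouad (see [14]).

**Lemma 1.** Let E_1,…,E_J be disjoint subsets of I, each with at most ℓ points. Consider the 2^J images that equal a fixed image outside these sets and are identically 0 or identically h on each of them. For every filter, one of these images has expected mean squared error at least

$$\frac{h^2\,\omega_\ell(h)}{4N^2}\sum_{j}|E_j| .$$

*Proof.* Fix i ∈ E_j, and pair the images that differ only on E_j. The two laws of v in a pair have a common part of mass at least ω_ℓ(h). Since x²+(x−h)² ≥ h²/2, the mean of the two expected squared errors at i is at least h²ω_ℓ(h)/4. Now average over the pairs and sum over i. ∎

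Images with constant rows belong to U_N(d,D,2). Take the rows as the sets E_j, with h = σ/√N. Since 2Φ(−1/2) > 1/2, this gives the lower bound in Theorem 1(a).

In the rest of this section, h is a value attaining the maximum in (1).

### 3.2 Windows larger than the patch

*Proof of Theorem 1(b).* Let g = min(R, D−d). For k ∈ ℤ², the *cell* of index k is Rk+{0,…,g−1}². The cells are disjoint. Call a cell *active* if k₁+k₂ is even, that is, if

$$k=n_1(1,1)+n_2(1,-1),\qquad n_1,n_2\in\mathbb Z.$$

Divide the active cells into *groups* of four according to (⌊n₁/2⌋, ⌊n₂/2⌋). Give each group an arbitrary content in {0,h}^{g×g}, write this content in its four cells, and set all other pixels to 0.

We claim that every such image satisfies Assumption 1 with m = 2. An interval that meets both Rj+{0,…,g−1} and R(j+2)+{0,…,g−1} contains at least 2R−g+2 ≥ d+1 integers. Hence the indices of the cells met by a patch lie in a 2×2 square. This square has exactly two active indices, k and k+e, where e is one of (1,1) and (1,−1).

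Let e′ be the other of these two vectors. The indices k and k+e have the same coordinate along e′. So, for one choice of sign, adding ±e′ keeps each of them in its own group. The translation by ±Re′ also preserves the union of the active cells. It therefore maps the patch to an equal patch, whose center lies in the practical window. This proves the claim.

Each entry of each content is a free choice affecting four pixels, and the active cells have density g²/(2R²). Lemma 1 with ℓ = 4 gives a lower limit of at least κg²/(2R²), which is (2). ∎

*Proof of Theorem 1(c).* In this family, a patch is determined by its position modulo the lattice of groups and by the contents of at most two adjacent groups. Choose a doubly periodic assignment of contents in which every ordered pair of contents occurs at adjacent groups, in each of the two directions. Every patch of every image of the family then occurs in this periodic image with positive density.

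Use this assignment for the groups that meet the lower half of I, and leave the other groups free. For large N, every patch has at least cN² similar patches in the lower half. Asymptotically half of the active pixels are still free, so Lemma 1 gives half of (2). ∎

### 3.3 Windows with many similar patches

*Proof of Theorem 2(b).* Let Γ be the lattice generated by (d,1) and (−1,d), which is the lattice of the Pythagorean tiling by squares of sides d and 1. Its index is d²+1, and its non-zero vectors have sup-norm at least d. So a patch contains at most one point of Γ. Exactly one class of centers modulo Γ gives patches with no point of Γ.

Each class has at least (D−d−1)²/(d²+1) ≥ m+1 points in any D×D window. To see this, tile the plane with fundamental parallelograms centered at the points of the class. Each has area d²+1 and lies within sup-distance (d+1)/2 of its center. Those centered in the window therefore cover the concentric open square of side D−d−1.

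Put u = 0 outside Γ and u = h on Γ∖DΓ. At each point of DΓ, choose 0 or h freely. A D×D window contains at most one free point.

A patch containing the value h equals all its Γ-translates in the practical window, with at most one exception. A zero patch equals all the patches that contain no point of Γ. In both cases there are at least m similar patches.

The free points have density 1/(D²(d²+1)), and Lemma 1 gives the result. ∎

## 4 Sharpness of the thresholds

### 4.1 A pixel is determined by its past

Intervals in this section are intervals of integers. Let B = [−R,R]², and let

$$\Pi=\{y\in\mathbb Z^2:\ y_2<0,\ \text{or}\ y_2=0\ \text{and}\ y_1<0\}$$

be the set of points preceding the origin in the row-by-row order. The D×D squares having the origin in their top row are

$$Q_\mu=[-R-\mu,\ R-\mu]\times[-2R,0],\qquad -R\le\mu\le R .$$

We say that Q_μ is *repeated* in u if there is t ∈ B∖{0} with u(x+t) = u(x) for all x ∈ Q_μ.

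**Theorem 3.** Let u and u′ be functions on ℤ² that agree on Π. If every Q_μ is repeated in u and in u′, then u(0) = u′(0).

The vector t may depend on μ and on the function. This is the difficulty, because the squares leave no spare room for comparing different translations.

We need two lemmas. The first is a form of the lattice periodicity of Amir and Benson [15].

**Lemma 2.** Let q = (−a,−α) and r = (b,−β), where 1 ≤ a,b ≤ R, 0 ≤ α,β ≤ R and α+β > 0. Let Λ = ℤq+ℤr, and let K be a rectangle with 2R columns and 2R+1 rows.

(i) The lowest R rows of K meet every class modulo Λ.

(ii) If u takes equal values at any two points of K that differ by q or by r, then u agrees on K with a Λ-periodic function.

*Proof.* (i) Let S be the infinite vertical strip formed by the columns of K. It meets every class, since 1 ≤ a ≤ R. As a+b ≤ 2R, for each x ∈ S one of x+q, x+r lies in S, and so does one of x−q, x−r.

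A single kind of step cannot be repeated forever in S, and α+β > 0. We can thus descend below K and then climb arbitrarily high, staying in S and in the same class. Each step climbs by at most R, so we visit the lowest R rows of K.

(ii) Let x and x′ = x+iq+jr lie in K. By induction on |i|+|j|, it suffices to find a step from x, inside K, that decreases |i|+|j|. If ij = 0, this follows from convexity.

Otherwise consider the steps sgn(i)q and sgn(j)r. In one coordinate they have weakly the same sign, so both keep that coordinate between those of x and x′. In the other coordinate they have weakly opposite signs and total length at most 2R, so one of them stays in K. ∎

**Lemma 3.** Let w be a doubly periodic function on ℤ², and let s, t ∈ ℤ². If w(x) ∈ {w(x−s), w(x−t)} for every x, then w(0) ∈ {w(s), w(t)}.

*Proof.* Let f be the indicator function of {w = w(0)}. With sums taken over a fundamental domain, put A(y) = Σ f(x)f(x+y). Then A(y) = A(−y), so the quantity

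$$\sum_x\big(f(x)-f(x+s)\big)\big(f(x)-f(x+t)\big)=A(0)-A(s)-A(t)+A(s-t)$$

does not change when (s,t) is replaced by (−s,−t). After this replacement every term is zero, by hypothesis. The original terms are non-negative, because f takes only the values 0 and 1. So they all vanish, including the term x = 0. ∎

*Proof of Theorem 3.* Suppose that u(0) ≠ u′(0). We shall use only the following properties of Π: it lies between the open and the closed lower half-planes, it is closed under addition, and it contains exactly one of ±t for each t ≠ 0. These properties are preserved by the reflection y₁ ↦ −y₁, as is the family of squares Q_μ.

Say that u has the *link* (y,t) if u(y) = u(y+t). Call t ∈ Π∩B a

- *backward vector* of Q_μ if the link (y,t) holds whenever y ∈ Q_μ;
- *forward vector* of Q_μ if the link (y,t) holds whenever y+t ∈ Q_μ.

For each of the two functions, every Q_μ has a backward or a forward vector. We fix one for each square and each function.

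**Step 1. One of the functions is doubly periodic near the origin.** Let

$$Y^\pm=\{y\in B\cap(\Pi\cup\{0\}):\ \pm y_1\ge0\}.$$

For signs ε and δ, say that a function has property [ε,δ] if there is t ∈ Y^ε∖{0} such that the link (y,t) holds for all y ∈ Y^δ.

It is impossible for u to have [ε,δ] while u′ has [δ,ε]. Indeed, if t and t′ are the corresponding vectors, then

$$u(0)=u(t)=u'(t)=u'(t+t')=u(t+t')=u(t')=u'(t')=u'(0).$$

The square Q₀ contains Y⁺, Y⁻ and Y⁺+Y⁻. So each function has [−,+] or [+,−]. After a reflection, we may assume that u has [−,+]. Then u′ does not have [+,−], so it has [−,+], and so u does not have [+,−] either. The two functions cannot both have [−,−]. After exchanging them if necessary, u has neither [+,−] nor [−,−].

Let 0 ≤ μ ≤ R. We have Y⁻ ⊂ Q_μ, and also Y⁻+t ⊂ Q_μ for t ∈ Π∩B with −μ ≤ t₁ ≤ R−μ. Hence the vector t of Q_μ for u is forward, and either t₁ < −μ or t₁ > R−μ.

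The first alternative holds for μ = 0 and the second for μ = R. So for some θ ∈ [0,R−1], the squares Q_θ and Q_{θ+1} have forward vectors q = (−a,−α) and r = (b,−β) respectively, with

$$\theta<a\le R,\qquad R-\theta\le b\le R.\tag{5}$$

Since q and r lie in Π, we have α+β > 0. Put

$$K=Q_\theta\cap Q_{\theta+1}=[-R-\theta,\ R-\theta-1]\times[-2R,0],\qquad W=K\cup(K-q)\cup(K-r).$$

For x ∈ K we have u(x) = u(x−q) = u(x−r). By Lemma 2, there is a function w, periodic under Λ = ℤq+ℤr, with u = w on W. Since 0 ∈ K,

$$u'=w\ \text{ on } W\cap\Pi,\qquad u'(0)\ne w(0).\tag{6}$$

**Step 2. The possible vectors of u′.** From now on, all links refer to u′. For t ∈ Π∩B, put λ(t) = q if t₁ ≥ −θ, and λ(t) = r otherwise. By (5), t+λ(t) ∈ K. In particular Π∩B ⊂ W. We claim that

$$\text{the links }(0,t)\text{ and }(\lambda(t),t)\text{ never both hold.}\tag{7}$$

Otherwise, since t, λ(t) and t+λ(t) lie in W∩Π, we would have

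$$u'(0)=w(t)=w(t+\lambda(t))=w(\lambda(t))=w(0),$$

contrary to (6).

Now let 0 ≤ μ ≤ θ. The vector t of Q_μ for u′ is of one of the following types:

- (A) forward, with −θ ≤ t₁ < −μ;
- (B) forward, with t₁ > R−μ;
- (C) backward, with t₁ < −θ and μ ≥ 1.

Indeed, suppose that t is backward. Since 0 and q lie in Q_μ, (7) forces λ(t) = r and r ∉ Q_μ. This is (C).

Suppose that t is forward and not of type (B). Then t ∈ Q_μ, so the link (0,t) holds, and (7) gives t+λ(t) ∈ K∖Q_μ. The abscissa of this point is therefore less than −R−μ. This forces λ(t) = q and t₁ < −μ, which is (A).

Only type (A) is possible for μ = 0, and it is impossible for μ = θ. So there is k ∈ [1,θ] such that Q_{k−1} has a vector s of type (A), while Q_k has a vector t of type (B) or (C). Write

$$s=(-a',-\alpha'),\qquad k\le a'\le\theta<a.\tag{8}$$

The link (0,s) holds, and λ(s) = q.

**Step 3. Two direct cases.** Suppose that t is of type (B). The abscissa of s+t lies in [−R,R−k], so s+t ∈ Q_{k−1}∩Q_k. Hence

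$$u'(0)=u'(s)=u'(s+t)=u'(t).$$

Moreover λ(t) = q and q+t ∈ Q_k, so the link (q,t) holds. This contradicts (7).

Thus t is of type (C). Write t = (−a″,−α″), with a″ > θ. The link (0,t) holds.

Suppose that α″ ≤ α, and let y = q−t. By (5) and (8), both y and y+s have abscissa in [−R,R−θ−1] and ordinate in [−2R,0]. They therefore lie in Q_{k−1}∩Q_k, and

$$u'(q)=u'(y+t)=u'(y)=u'(y+s)=u'(y+s+t)=u'(q+s).$$

This contradicts (7) for the vector s.

**Step 4. The remaining case α″ > α.** We shall prove that

$$w(x)\in\{w(x-s),\,w(x-t)\}\quad\text{for all }x\in\mathbb Z^2.\tag{9}$$

We use the following observation:

$$z\in[-R-\theta,\ R-\theta-1+a]\times[-2R,0]\ \text{ and }\ z\notin W\quad\Longrightarrow\quad z_2<\alpha-2R.\tag{10}$$

Indeed, z ∉ K gives z₁ ≥ R−θ. Then z+q lies in a column of K, so it must lie below K.

Let K₀ be the part of K with ordinates in [−2R,−R−1]. By Lemma 2(i), it is enough to prove (9) when x ∈ K₀ has the smallest abscissa among the points of its class in K₀.

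First let x₁ ≤ −k. The point z = x−t has abscissa in [−R+1,R−k] and ordinate in [α−2R,−1]. So z ∈ Q_k∩Π, and z ∈ W by (10). Since t is backward,

$$w(x-t)=u'(x-t)=u'(x)=w(x).$$

Now let x₁ > −k. Both points y = x and y = x−r lie in K∩Q_{k−1}∩Π. Since s is forward, each of them satisfies

$$w(x)=w(y)=u'(y)=u'(y-s).$$

It thus suffices to show that one of x−s and x−r−s lies in W∩Π.

The point x−s has negative ordinate. If it is not in W, then (10) gives x₂+α′ < α−2R. The ordinate of x−r−s is then less than α+β−2R ≤ 0, so this point lies in Π.

If x−r−s were also outside W, then (10) would give x₂+β+α′ < α−2R ≤ −R. Thus x−r would lie in K₀, to the left of x, contrary to the choice of x. This proves (9).

By Lemma 3, w(0) equals w(s) or w(t). But the links (0,s) and (0,t) give w(s) = w(t) = u′(0), contrary to (6). This completes the proof. ∎

### 4.2 An image is determined by its frame

Let F = 3d+D. The *frame* of I is the set of i ∈ I for which i+[−F,F]² is not contained in I. It has at most 4FN points.

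**Lemma 4.** Assume that D ≤ d and m = 2, or that m ≥ (D+3d)²/(d²+1). Then two images in U_N(d,D,m) that agree on the frame are equal.

*Proof.* Suppose that u and u′ are different images of this class that agree on the frame. Extend them by 0 outside I, and move the origin to the first pixel where they differ. They agree on Π. Since the origin is not in the frame, Assumption 1 applies to all patches centered in [−2d,2d]².

In the first case, each Q_μ is contained in the concentric d×d patch, so it is repeated in both images. Theorem 3 gives a contradiction.

In the second case we use a local form of Lemma 1 of Kari and Szabados [12]. Let P = [0,d−1]² and Z = [−2d+1,d−1]². Each patch u(z+P) with z ∈ Z occurs at m or more positions of Z+B, which is a square of side D+3d−2. The number of different such patches is therefore less than d²+1.

These patches thus lie in an affine hyperplane of ℝ^P, and the same holds for u′. So there are non-zero φ, φ′ ∈ ℝ^P and constants γ, γ′ with

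$$\sum_{j\in P}\varphi(j)\,u(z+j)=\gamma,\qquad \sum_{j\in P}\varphi'(j)\,u'(z+j)=\gamma'\qquad(z\in Z).$$

Let e and e′ be the last points of the supports of φ and φ′ in the row-by-row order. For y = 0 and for y = (−1,0), these relations give

$$\sum_{j,j'\in P}\varphi(j)\varphi'(j')\,(u-u')(y+j+j'-e-e')=\gamma\sum_{j'}\varphi'(j')-\gamma'\sum_j\varphi(j).$$

For y = (−1,0), the left side involves only points of Π, so it is zero. For y = 0, it equals φ(e)φ′(e′)(u(0)−u′(0)). Hence u(0) = u′(0), a contradiction. ∎

In particular, the number of binary images in U_N(d,D,2) is at most 2^{16dN} when D ≤ d. By Section 3.2, it is exponential in N² when D > d.

### 4.3 A consistent filter

*Proof of the upper bounds in Theorems 1(a) and 2(a).* Let $\bar\eta$ be the mean of the impulse law, and put $\tilde v=(v-p\bar\eta)/(1-p)$. Then $\tilde v=u+\xi$, where the ξ(i) are independent, centered and sub-Gaussian, with a variance proxy τ² depending only on σ and p.

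Let V be the set of images in U_N(d,D,m) whose grey levels are multiples of 255/N. By Lemma 4,

$$|V|\le(N+1)^{4FN}.$$

Rounding the grey levels preserves equalities between patches. So there is u⁰ ∈ V with ‖u⁰−u‖ ≤ 255, where ‖·‖ is the Euclidean norm on ℝ^I.

Let û minimize $\|\tilde v-\hat u\|$ over V, and put

$$T=\max_{f\in V,\ f\ne u^0}\frac{|\langle\xi,f-u^0\rangle|}{\|f-u^0\|}.$$

By the choice of û,

$$\|\hat u-u\|^2-\|u^0-u\|^2\le2\langle\xi,\hat u-u^0\rangle\le2T\big(\|\hat u-u\|+\|u^0-u\|\big).$$

Thus ‖û−u‖ ≤ 255+2T. The union bound gives ℙ(T² > x) ≤ 2|V|e^{−x/(2τ²)}, and so 𝔼T² ≤ 2τ²(1+log(2|V|)). Therefore

$$\frac{\mathbb E\|\hat u-u\|^2}{N^2}\le\frac{2\cdot255^2+16\tau^2\big(1+\log(2|V|)\big)}{N^2}\le CF\,\frac{\log N}{N}.$$

This gives both bounds, since F ≤ 3(d+D), and F ≤ 4d when D ≤ d. ∎

*Proof of (3).* Theorem 2(a) gives √m\* < D/√(d²+1)+3. For the other direction, let x = (D−d−1)/√(d²+1), so that x ≥ D/√(d²+1)−√2. Lemma 1 shows that m\* ≥ 1, since the case m = 1 imposes no condition. If x ≤ 2, this gives √m\* ≥ x−1. If x > 2, Theorem 2(b) gives m\* ≥ x²−2 ≥ (x−1)². In both cases (3) follows. ∎

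## 5 Conclusions

We have determined when the presence of one exactly similar patch in every practical window is enough to remove a mixture of Gaussian and impulse noises. It is enough for D ≤ d. For every D > d it is not, even if similar patches are abundant in the whole image. For large windows, the critical worst-pixel degree of similarity is 1/(d²+1).

The filter of Section 4.3 uses an exhaustive search, and serves only to show that the thresholds are sharp. We have not decided whether the factor log N in Theorem 1(a) is necessary. Nor have we decided whether, for D ≤ d, every image on ℤ² satisfying the local similarity assumption with m = 2 has a non-zero period.
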